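# Which matrix constraints admit a Newton–Schulz iteration? A characterization and a global second-order landing method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order landing method of Xiong, Gao, and Absil replaces the retraction on the Stiefel manifold by a Newton–Schulz step, a fixed number of matrix products that squares the infeasibility in every dimension. We determine all polynomial matrix constraints that have such a step. They are those whose coordinate algebra is quasi-free. For any other constraint there is no superlinear rational step of bounded degree, even if it is designed separately for each matrix size. For orthogonal matrices subject to product relations we prove more. If retractions of any kind have spectral-norm condition numbers bounded independently of the size, then a Newton–Schulz step exists. This happens exactly when the group associated with the relations is virtually free, and the step is then explicit. Finally, for bounded constraints with a Newton–Schulz step, including the Stiefel and generalized Stiefel manifolds, we give a globally convergent second-order landing method. It needs $O(\varepsilon^{-3/2})$ iterations, with no explicit dependence on the size, and it converges quadratically under an error bound that allows non-isolated minimizers.

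## 1. Introduction

We study the problem

$$
\min\ f(X)\qquad\text{s.t.}\quad X\in\mathcal M_n:=\{X=(X_1,\dots,X_m)\mid c(X)=0\},\tag{1.1}
$$

where $c$ is a finite list of polynomials in the real matrices $X_i$ and their transposes, and $n$ records the matrix sizes. The list $c$ does not depend on $n$. The basic example is the Stiefel manifold, $c(X)=X^\top X-I$. Others are generalized Stiefel manifolds, Grassmann and flag manifolds, commuting orthogonal matrices, cycle-consistency constraints in synchronization, and orthogonal representations of a group.

### 1.1. Related work and motivation

Landing methods [1, 2, 24] avoid retractions by adding a step that reduces the objective to a step that reduces the infeasibility. Their appeal is that they use only matrix products. Xiong, Gao, and Absil [27] obtained a locally quadratically convergent landing method on the Stiefel manifold. Its normal component is the Newton–Schulz (NS) step [5]

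$$
\Phi_0(X)=X-\tfrac12X(X^\top X-I).\tag{1.2}
$$

They left open its globalization and its extension to generalized Stiefel manifolds.

Su and Huang [23] have since given a globally convergent first-order method with one NS step per iteration. For general equality constraints, Goyens and Feppon [14] relate landing to sequential quadratic programming, and Dimou and O'Neill [11] prove second-order complexity bounds. These general methods solve linear systems involving the constraint Jacobian. Constraint dissolving [26] gives access to unconstrained solvers, provided that a suitable dissolving map and a large enough penalty parameter are supplied.

Analogues of (1.2) are known for particular constraints, such as McWeeny's purification of projectors [20]. This leaves two questions. For which constraints can a fixed number of matrix products square the infeasibility? And is there a constraint with good retractions but no such step?

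Some of the tools come from outside optimization. Cuntz and Quillen [9] studied the algebras that lift through square-zero extensions and called them quasi-free. By Dunwoody's theorem [12], the real group algebra of a finitely generated group is quasi-free exactly when the group is virtually free. Eilers, Shulman, and Sørensen [13] showed that approximate unitary representations of virtually free groups are close to exact ones. None of these results says what follows from the existence of a numerical method that may change with the matrix size.

### 1.2. Contributions

**All constraints with an NS step** (Theorem 3.2). Suppose that in each size there is a superlinear feasibility step that is rational in the matrix entries, with degree bounded independently of the size. The step may use matrix, Hadamard, or Kronecker products, traces, triangular parts, and divisions by scalars. We prove that a single formula, made of sums, products, and transposes, then works in all sizes and contracts quadratically. Such a formula exists exactly when the coordinate algebra is quasi-free.

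**Well-conditioned retractions force an NS step** (Theorem 4.4). For orthogonal matrices with product relations, no algebraic assumption on the method is needed:

$$
\text{uniformly well-conditioned retractions exist}\iff\text{an NS step exists}\iff G\text{ is virtually free}.
$$

Here $G$ is the largest residually finite quotient of the group defined by the relations, and conditioning is measured in the spectral norm. The proof turns the derivative of a retraction into a summable kernel on a Cayley graph, and then shows that this graph is quasi-isometric to a tree.

**Globalization** (Theorems 5.3 and 5.4). We give an adaptive second-order landing method that accesses the constraint only through matrix products. It reaches an approximate second-order critical point in $O(\varepsilon^{-3/2})$ iterations. This is the rate of Riemannian cubic regularization with exact retractions [3], and it is optimal for unconstrained problems [7]. Quadratic convergence needs only an error bound. It therefore covers principal component analysis, where the nondegeneracy assumption of [27] fails. This part adapts the analysis of cubic regularization in [8, 21, 28].

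### 1.3. Notation

For a tuple of matrices, $\|X\|_2$ is the largest spectral norm of its components and $\|X\|_{\mathrm F}$ is its Euclidean norm. The Fréchet derivative is denoted by $\mathrm D$. The Riemannian gradient and Hessian, $\operatorname{grad}f$ and $\operatorname{Hess}f$, refer to the Euclidean metric. Algebras are real, associative, and unital. Ideals are two-sided, and tensor products are over $\mathbb R$.

### 1.4. Organization

Section 2 defines NS maps and derives their size-independent estimates. Section 3 characterizes the constraints that admit them, and Section 4 compares them with retractions. Section 5 presents the landing method and its convergence analysis. Section 6 gives examples, and Section 7 concludes.

## 2. Matrix constraints and Newton–Schulz maps

Let $n=(n_1,\dots,n_s)$ be a vector of positive integers. The matrix $X_i$ has size $n_{a(i)}\times n_{b(i)}$, where the indices $a(i),b(i)$ are fixed.

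The *letters* are the $2m$ symbols $x_i,x_i^\top$. A *word* is a formal product of letters of matching sizes, and for each index $a$ there is an empty word $1_a$ standing for $I_{n_a}$. The words form a basis of an algebra $\mathcal F$ of *polynomials*, in which the product of two nonmatching words is zero. A polynomial $g$ has *type* $(a,b)$ if $g=1_ag1_b$. Every polynomial is a sum of typed ones and is evaluated blockwise.

A *matrix polynomial map* is a tuple $\Phi=(\Phi_1,\dots,\Phi_m)$ in which $\Phi_i$ has the type of $x_i$. The substitution $g\mapsto g\circ\Phi$ is a homomorphism of $\mathcal F$ that commutes with transposition.

Evaluation respects direct sums. It is also equivariant under the group $\mathcal O_n=\prod_a\mathrm O(n_a)$, which acts by $(\gamma X)_i=\gamma_{a(i)}X_i\gamma_{b(i)}^\top$. Both operations therefore preserve feasibility. We assume that some $\mathcal M_n$ is nonempty and set

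$$
\mathcal I:=\{g\in\mathcal F\mid g\text{ vanishes on every }\mathcal M_n\},\qquad\mathcal A:=\mathcal F/\mathcal I .
$$

We call $\mathcal A$ the *coordinate algebra* of the constraint.

**Definition 2.1 (Newton–Schulz map).** Let $\mathcal J$ be an ideal closed under transposition. A matrix polynomial map $\Phi$ is an *NS map of order $r$ for $\mathcal J$* if

$$
\Phi_i-x_i\in\mathcal J\ \text{ for all }i,\qquad g\circ\Phi\in\mathcal J^{r+1}\ \text{ for all }g\in\mathcal J .
$$

The constraint *admits an NS map* if there is one of order 1 for $\mathcal I$.

It suffices to check the second condition on generators of $\mathcal J$. For example, (1.2) sends $E=X^\top X-I$ to $-\frac34E^2+\frac14E^3$. If $\Phi$ has order 1, then $\Phi\circ\Phi$ has order 3, and further compositions give every order.

**Definition 2.2 ([9]).** An algebra $\mathcal A$ is *quasi-free* if every surjective homomorphism $\mathcal B\to\mathcal A$ whose kernel has square zero admits a homomorphic section.

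The identities in Definition 2.1 give estimates that do not depend on the size.

**Lemma 2.3 (size-independent contraction).** *Let $\Psi$ be an NS map of order 2 for the ideal generated by the $c_j$ and $c_j^\top$, and let $\rho>0$. Let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_{\mathrm F}$, and put $d(X)=\|c(X)\|$. There are $\delta_0,C>0$, depending only on $c,\Psi,\rho$, with the following property. On the set where $\|X\|_2<\rho+2$ and $d(X)<\delta_0$, the iterates of $\Psi$ converge to an analytic map $\sigma$ with values in $\mathcal M_n$, and*

$$
\begin{aligned}
\|\Psi(X)-X\|+\|\sigma(X)-X\|&\le C\,d(X),\\
d(\Psi(X))+\|\sigma(X)-\Psi(X)\|&\le C\,d(X)^3,\\
\|\mathrm D\sigma(X)-\mathrm D\Psi(X)\|&\le C\,d(X)^2 .
\end{aligned}\tag{2.1}
$$

*Each component of $\mathcal M_n$ is a smooth manifold. At a feasible $X$, the map $\mathrm D\sigma(X)=\mathrm D\Psi(X)$ is a projector onto the tangent space, of norm at most $C$.*

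*Proof.* Allow complex entries, with transposition taken without conjugation, and let $\|X\|_2\le\rho+4$. We have $\|ABA'\|\le\|A\|_2\|B\|\|A'\|_2$ and $\|B\|_2\le\|B\|$. Hence the derivatives of $c$ and $\Psi$ of every positive order are bounded independently of $n$. By Definition 2.1, also $\|\Psi(X)-X\|\le Cd(X)$ and $d(\Psi(X))\le Cd(X)^3$.

If $\|X\|_2<\rho+3$ and $d(X)$ is below a small constant, then $d$ at least halves at each iteration, and the total displacement is at most $2Cd(X)\le1$. The iterates converge uniformly, so their limit $\sigma$ is holomorphic. This gives the first line of (2.1). The second follows because $\sigma=\sigma\circ\Psi$.

For small $\delta_0$, the complex ball of radius $d(X)$ around $X$ lies in this domain, and $d\le Cd(X)$ on it. Cauchy's estimate for $\sigma-\Psi$ gives the third line. If $d(X)=0$, it follows instead from $(\sigma-\Psi)(Y)=O(\|Y-X\|^3)$. Finally, $\sigma$ is a smooth idempotent map near the feasible points of its domain, and $\rho$ is arbitrary. The last assertions follow from the constant rank theorem. ∎

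## 3. The normal component

We now characterize the constraints that admit an NS map. The first step converts the vanishing of a derivative at one suitable point into a polynomial identity.

### 3.1. Polynomials that vanish to second order

Call a feasible point $Z$ *$k$-generic* if every polynomial of degree at most $k$ that vanishes at $Z$ belongs to $\mathcal I$. Such points exist. Indeed, the image of these polynomials in $\mathcal A$ is finite-dimensional, so finitely many feasible points separate it, and we take their direct sum.

A direction $H$ at $Z\oplus Z$ is *off-diagonal* if both diagonal blocks of each $H_i$ vanish. The algebraic half of the next proof is a form of Lewin's embedding theorem [17].

**Lemma 3.1.** *Let $Z$ be $k$-generic, and let $g\in\mathcal I$ have degree at most $k$. If $\mathrm Dg(Z\oplus Z)[H]=0$ for every off-diagonal $H$, then $g\in\mathcal I^2$.*

*Proof.* We may assume that $g$ has type $(a,b)$. For a letter $v$, define a linear map $\partial_v:\mathcal F\to\mathcal F\otimes\mathcal F$ on words by

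$$
\partial_vw=\sum_{w=pvq}p\otimes q .
$$

Let $E_v$ be the upper right block of the perturbation of the letter $v$. These $2m$ blocks can be chosen independently, since the block for $x_i^\top$ is the transpose of the lower left block of $H_i$.

Write $\partial_vg=\sum p\otimes q$. The upper right block of $\mathrm Dg(Z\oplus Z)[H]$ is $\sum_v\sum p(Z)E_vq(Z)$. It vanishes for all $E_v$, so $\sum p(Z)\otimes q(Z)=0$ for each $v$. Evaluation at $Z$ is injective on the elements of $\mathcal A$ of degree at most $k$, and so is its tensor square. Thus $\partial_vg$ maps to zero in $\mathcal A\otimes\mathcal A$. Its image in $\mathcal F\otimes\mathcal A$ therefore has the form $\sum_jp_{vj}\otimes q_{vj}$ with $p_{vj}\in\mathcal I$.

Apply $p\otimes q\mapsto pv\otimes q-p\otimes vq$ to $\partial_vg$ and sum over $v$. For each word $w$, the sum telescopes to $w\otimes1_b-1_a\otimes w$. Since $g$ is zero in $\mathcal A$, we obtain

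$$
g\otimes1_b=\sum_{v,j}\big(p_{vj}v\otimes q_{vj}-p_{vj}\otimes vq_{vj}\big)\qquad\text{in }\mathcal I\otimes\mathcal A .
$$

Multiplication is a well-defined map $\mathcal I\otimes\mathcal A\to\mathcal I/\mathcal I^2$. It sends the left side to $g$ and the right side to zero. ∎

### 3.2. Existence of a Newton–Schulz map

A *superlinear step of degree at most $D$* for $\mathcal M_n$ is a map $R=P/q$ with the following properties. The tuple $P$ and the scalar $q$ are ordinary polynomials of degree at most $D$ in the matrix entries. The denominator $q$ has no zero on $\mathcal M_n$. The map $R$ fixes $\mathcal M_n$ pointwise, and

$$
g(R(Y))=o(\|Y-X\|_{\mathrm F})\quad\text{as }Y\to X,\qquad\text{for all }X\in\mathcal M_n,\ g\in\mathcal I.\tag{3.1}
$$

Condition (3.1) holds whenever $\operatorname{dist}(R(Y),\mathcal M_n)=o(\operatorname{dist}(Y,\mathcal M_n))$. We require no equivariance, no bound on the coefficients, and no relation between different sizes.

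**Theorem 3.2 (characterization).** *The following are equivalent.*

1. *There is $D$ such that every nonempty $\mathcal M_n$ has a superlinear step of degree at most $D$.*
2. *The constraint admits an NS map.*
3. *The coordinate algebra $\mathcal A$ is quasi-free.*

*If (1) holds, the NS map can be chosen of degree at most $2D+1$.*

The main implication is (1)⇒(2). The equivalence of (2) and (3) is the lifting property of [9], adapted to transposition.

*Proof.* (2)⇒(1) is immediate, since elements of $\mathcal I^2$ vanish to second order on $\mathcal M_n$.

(1)⇒(2). Put $D'=2D+1$. We first make the step equivariant. For a given size, let $U=q^2(R-\mathrm{id})$, a polynomial map of degree at most $D'$. By (3.1), for $X\in\mathcal M_n$, $g\in\mathcal I$, and all $H$,

$$
U(X)=0,\qquad\mathrm Dg(X)\big[q(X)^2H+\mathrm DU(X)[H]\big]=0.\tag{3.2}
$$

These conditions are linear in the pair $(U,q^2)$ and are preserved by $\mathcal O_n$. They therefore also hold for the Haar averages

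$$
\bar U(Y)=\int\gamma^{-1}U(\gamma Y)\,\mathrm d\gamma,\qquad\omega(Y)=\int q(\gamma Y)^2\,\mathrm d\gamma .
$$

Moreover, $\omega>0$ on $\mathcal M_n$.

By the first fundamental theorem for orthogonal groups, equivariant multilinear maps are spanned by contractions of indices of equal type; see [22]. Each contraction is one word multiplied by traces of words. Hence

$$
\bar U_i(Y)=\sum_{|w|\le D'}t_{iw}(Y)\,w(Y)
$$

with $\mathcal O_n$-invariant scalar polynomials $t_{iw}$.

Next we remove these coefficients. Fix $j\ge1$, choose a $jD'$-generic point $Z$, and apply the above in the size of $X=Z\oplus Z$. The group element with all components $\operatorname{diag}(I,-I)$ fixes $X$ and reverses every off-diagonal $H$. Thus $\mathrm Dt_{iw}(X)[H]=0$ for these $H$. Freeze the coefficients at $X$:

$$
u_i:=\omega(X)^{-1}\sum_wt_{iw}(X)\,w\ \in\mathcal F .
$$

Then $u(X)=0$, so $u_i\in\mathcal I$ by genericity. For off-diagonal $H$ we have $\mathrm Du(X)[H]=\mathrm D\bar U(X)[H]/\omega(X)$. If $g\in\mathcal I$ has degree at most $j$, then $g\circ(x+u)$ lies in $\mathcal I$ and has degree at most $jD'$. By the averaged form of (3.2), its off-diagonal derivatives at $X$ vanish. Lemma 3.1 gives $g\circ(x+u)\in\mathcal I^2$.

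Let $\mathcal E_j$ be the set of matrix polynomial maps $u$ of degree at most $D'$, with components in $\mathcal I$, such that $g\circ(x+u)\in\mathcal I^2$ for all $g\in\mathcal I$ of degree at most $j$. Modulo $\mathcal I^2$, the expression $g\circ(x+u)$ is affine in $u$. The $\mathcal E_j$ are thus nonempty, decreasing affine subspaces of a finite-dimensional space. They have a common element $u$, and $x+u$ is an NS map.

(2)⇒(3). Substitution by an NS map induces a section $\mathcal A\to\mathcal F/\mathcal I^2$. Let $\mathcal B\to\mathcal A$ be surjective with square-zero kernel. Lift the orthogonal idempotents $1_a$ to $\mathcal B$, which is possible modulo a nilpotent ideal, and then lift the letters. This gives a homomorphism $\mathcal F\to\mathcal B$ that annihilates $\mathcal I^2$. The composition $\mathcal A\to\mathcal F/\mathcal I^2\to\mathcal B$ is a section.

(3)⇒(2). Let $\mu:\mathcal A\to\mathcal F/\mathcal I^2$ be a section. The element $z=\sum_a1_a\mu(1_a)$ equals 1 modulo $\mathcal I$, so it is invertible, and $z\mu(1_a)=1_az$. After conjugating by $z$, we may assume $\mu(1_a)=1_a$.

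The map $\mu'(g)=\mu(g^\top)^\top$ is another such section. Since the kernel has square zero, $\mu'-\mu$ is a derivation. Hence $(\mu+\mu')/2$ is again a section, and it commutes with transposition. Choose $\Phi_i$, of the type of $x_i$, to represent its value at $x_i$. Modulo $\mathcal I^2$, substitution by $\Phi$ then factors through $\mathcal A$. Thus $\Phi$ is an NS map. ∎

## 4. Retractions and Newton–Schulz maps

Theorem 3.2 does not cover matrix inversions or factorizations. For orthogonality constraints with product relations, we can allow arbitrary operations.

Let $\Gamma=\langle s_1,\dots,s_m\mid w_1,\dots,w_l\rangle$ be a finitely presented group. Throughout this section,

$$
\mathcal M_n=\{X\in(\mathbb R^{n\times n})^m\mid X_i^\top X_i=X_iX_i^\top=I,\ \ w_j(X)=I\ \text{ for all }i,j\},\tag{4.1}
$$

where $s_i$ is evaluated as $X_i$ and $s_i^{-1}$ as $X_i^\top$.

Let $G$ be the quotient of $\Gamma$ by the intersection of its normal subgroups of finite index. Finitely generated linear groups are residually finite [18], so every feasible point is a representation of $G$. Conversely, the regular representations of the finite quotients of $G$ are feasible, and any finite set of elements of $G$ is linearly independent in one of them. Hence $\mathcal A=\mathbb R[G]$. The ideal $\mathcal I$ is generated by the orthogonality relations and the polynomials $w-1$ with $w$ trivial in $G$.

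A group is *virtually free* if it has a free subgroup, possibly trivial, of finite index.

### 4.1. An explicit normal update

Suppose that $G_0\le G$ is free of finite index $\ell$. Fix a free basis of $G_0$, right coset representatives $t_1,\dots,t_\ell$, and words in the $s_i^{\pm1}$ for all these elements. For $h\in G$, write

$$
t_jh=u_j(h)\,t_{j\cdot h},
$$

with $u_j(h)\in G_0$ spelled in the free basis. Define

$$
\Theta_i(X):=\frac1\ell\sum_{j=1}^{\ell}t_j(X)^\top\,u_j(s_i)(X)\,t_{j\cdot s_i}(X).\tag{4.2}
$$

For finite $G$, this is a version of the averaging used in [15, 16].

**Proposition 4.1.** *The map $\Phi=\Theta\circ\Phi_0$, with (1.2) applied to each component, is an NS map for (4.1).*

*Proof.* The map $\Phi$ fixes feasible points, so $\Phi_i-x_i\in\mathcal I$.

Let $Y$ be any tuple of orthogonal matrices. Since $G_0$ is free, evaluating its basis at $Y$ defines an exact orthogonal representation of $G_0$. The induced representation $U$ of $G$ has the block $u_j(h)(Y)$ in position $(j,j\cdot h)$. Let $V$ be the block column with entries $\ell^{-1/2}t_j(Y)$, and put $\psi(h)=V^\top U(h)V$. Then

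$$
V^\top V=I,\qquad\psi(1)=I,\qquad\psi(h^{-1})=\psi(h)^\top,\qquad\psi(s_i)=\Theta_i(Y).
$$

If $Y$ is feasible, then $U(h)V=Vh(Y)$. If $Y$ is within $\eta$ of a feasible point, we therefore have $(I-VV^\top)U(h)V=O(\eta)$ for each fixed $h$. As $I-VV^\top$ is an orthogonal projector,

$$
\psi(hh')-\psi(h)\psi(h')=V^\top U(h)(I-VV^\top)U(h')V=O(\eta^2).
$$

So each generator of $\mathcal I$ is $O(\eta^2)$ at $\Theta(Y)$.

Now let $X$ be any tuple within $\eta$ of a feasible point. Then $\Phi_0(X)$ is within $O(\eta^2)$ of the tuple $Y$ of polar factors of $X$, and $Y$ is within $O(\eta)$ of the feasible point. Hence, for each generator $g$, the polynomial $g\circ\Phi$ vanishes to second order at every feasible point. Lemma 3.1 gives $g\circ\Phi\in\mathcal I^2$. ∎

### 4.2. From retractions to kernels on the Cayley graph

The Cayley graph of a group generated by $s_1,\dots,s_m$ has an oriented edge $e=(h,i)$ from $e_-=h$ to $e_+=hs_i$ for each $h$ and $i$. A *form* is a real function on the edges. Its integral along a path is the sum of its values, with a minus sign for edges traversed backwards. For a function $\varphi$ on the vertices, put $\mathrm d\varphi(e)=\varphi(e_+)-\varphi(e_-)$.

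**Proposition 4.2.** *Suppose that there is $K$ such that, at every feasible $X$ of every size, some linear map $P$ satisfies*

$$
\|P[H]\|_2\le K\|H\|_2,\qquad P[X\Omega-\Omega X]=X\Omega-\Omega X,\qquad\mathrm Dg(X)\circ P=0\tag{4.3}
$$

*for all $H$, all skew-symmetric $\Omega$, and all $g\in\mathcal I$. Then there is a function $\kappa(e,e')$ on pairs of edges of the Cayley graph of $G$, invariant under left translation, such that:*

- *(a) $\sum_{e'}|\kappa(e,e')|\le K$ for every $e$.*
- *(b) The operator $(\kappa\theta)(e)=\sum_{e'}\kappa(e,e')\theta(e')$ fixes every bounded form $\mathrm d\varphi$.*
- *(c) For every $e'$, the form $\kappa(\cdot,e')$ integrates to zero along every closed path.*

*Proof.* Let $Q$ be a finite quotient of $G$. Let $\Lambda(h)$ be the permutation matrix that sends the basis vector indexed by $v\in Q$ to the one indexed by $vh^{-1}$. This is a representation, and for any matrix $B$,

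$$
\big(\Lambda(h)B\Lambda(h)^\top\big)_{v,v}=B_{vh,vh}.\tag{4.4}
$$

Take the feasible point $X_i=\Lambda(s_i)\oplus\Lambda(s_i)$. For a form $\theta$ on the Cayley graph of $Q$, define the direction

$$
\iota(\theta)_i=\begin{pmatrix}0&\operatorname{diag}\theta(\cdot,i)\\-\operatorname{diag}\theta(\cdot,i)&0\end{pmatrix}X_i .
$$

For a direction $H$, let $\pi(H)(v,i)$ be the $v$-th diagonal entry of the upper right block of $H_iX_i^\top$. With the maximum norm on forms, $\iota$ and $\pi$ have norm at most one, and $\pi\iota=\mathrm{id}$. Thus $T=\pi P\iota$ has norm at most $K$. It has two further properties.

First, $T\,\mathrm d\varphi=\mathrm d\varphi$. Indeed, (4.4) gives $\iota(\mathrm d\varphi)=X\Omega-\Omega X$, where $\Omega$ is the skew-symmetric matrix with off-diagonal blocks $\pm\operatorname{diag}\varphi$.

Second, $T\theta$ integrates to zero along every path labeled by a word $w$ that is trivial in $G$. To see this, put $H=P[\iota(\theta)]$ and $\Omega_i=H_iX_i^\top$. By (4.3), each $\Omega_i$ is skew-symmetric, and the product rule gives

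$$
0=\mathrm Dw(X)[H]\,w(X)^\top=\sum\pm\,h(X)\,\Omega_i\,h(X)^\top .
$$

The sum runs over the edges $(h,i)$ of the path labeled $w$ starting at 1, with their orientations. By (4.4), the $v$-th diagonal entry of its upper right block is the integral of $T\theta$ along the path labeled $w$ starting at $v$.

Average $T$ over conjugation by the left translations of $Q$. This preserves the norm bound and both properties. (Averaging projections over graph symmetries is a standard device; see [10].) The matrix $\kappa_Q$ of the average is translation invariant and has absolute row sums at most $K$.

Choose finite quotients $Q_j$ such that $G\to Q_j$ is injective on the ball of radius $j$. Pull $\kappa_{Q_j}$ back to pairs of edges of $G$, and pass to a pointwise convergent subsequence with limit $\kappa$. Every finite set of edges eventually embeds in the quotient, which gives (a). Property (c) involves finite sums, so it passes to the limit. The same is true of (b) when $\varphi$ is the indicator of one vertex.

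By (a) and Fubini's theorem, (b) follows for bounded $\varphi$. If only $\mathrm d\varphi$ is bounded, truncate $\varphi$ at the levels $\pm j$. Truncation does not increase $|\mathrm d\varphi|$, so dominated convergence completes the proof. ∎

### 4.3. From kernels to trees

We use two known results. A geodesic metric space is quasi-isometric to a tree if there is $R$ such that any two points have a midpoint within distance $R$ of every path joining them [19, Thm. 4.6]. A finitely generated group whose Cayley graph is quasi-isometric to a tree is virtually free; see [4].

**Proposition 4.3.** *If a kernel $\kappa$ as in Proposition 4.2 exists, then $G$ is virtually free.*

*Proof.* Measure the distance between two edges by that between their initial vertices. For real $r$, set

$$
\tau(r)=\sum_{i=1}^m\ \sum_{e':\,\operatorname{dist}(1,e'_-)\ge r}|\kappa((1,i),e')| .
$$

By (a), $\tau$ is bounded and nonincreasing, and it tends to zero. Translation invariance gives both

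$$
\sum_{e':\,\operatorname{dist}(e,e')\ge r}|\kappa(e,e')|\le\tau(r)\qquad\text{and}\qquad\sum_{e:\,\operatorname{dist}(e,e')\ge r}|\kappa(e,e')|\le\tau(r).\tag{4.5}
$$

Choose $r_0\ge1$ with $\tau(r_0)\le\frac14$, and let $b$ be the number of edges at distance less than $r_0$ from a given edge. Since $\tau\to0$, we can then choose an integer $\ell\ge1$, and finally $R>\ell+r_0$, such that

$$
2b\sum_{j=0}^{\ell}\tau(j-r_0)\le\frac\ell4,\qquad b\,\tau(R-\ell-r_0)<\frac12 .
$$

Let $\gamma$ be a geodesic between vertices $x$ and $y$, with midpoint $z$. We claim that every path from $x$ to $y$ comes within $R$ of $z$. This is clear if $\gamma$ is shorter than $\ell$. Otherwise, let $J$ be a subpath of $\gamma$ with $\ell$ edges that contains $z$. Let $W$ be the set of edges at distance less than $r_0$ from an edge of $J$, so that $|W|\le b\ell$. Put

$$
\varphi=\operatorname{dist}(x,\cdot),\qquad\theta=\mathbf 1_W\,\mathrm d\varphi .
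$$

Then $|\theta|\le1$. By (c), the integral of $\kappa\theta$ is the same along all paths from $x$ to $y$. We estimate it in two ways.

For $e\in J$, property (b) and (4.5) give $|(\kappa\theta)(e)-\mathrm d\varphi(e)|\le\frac14$. Since $\int_J\mathrm d\varphi=\ell$, we get $\int_J\kappa\theta\ge3\ell/4$. An edge within $r_0$ of the $j$-th edge of $J$ is at distance at least $\min(j-1,\ell-j)-r_0$ from every edge of $\gamma\setminus J$. The second bound in (4.5) gives

$$
\Big|\int_{\gamma\setminus J}\kappa\theta\Big|\le\sum_{e'\in W}\sum_{e\in\gamma\setminus J}|\kappa(e,e')|\le2b\sum_{j=0}^{\ell}\tau(j-r_0)\le\frac\ell4 .
$$

Hence $\int_\gamma\kappa\theta\ge\ell/2$.

Suppose that a path $\gamma'$ from $x$ to $y$ stays farther than $R$ from $z$. After erasing loops, it uses each edge at most once. Its edges are at distance at least $R-\ell-r_0$ from $W$, so

$$
\Big|\int_{\gamma'}\kappa\theta\Big|\le b\ell\,\tau(R-\ell-r_0)<\frac\ell2 .
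$$

This contradiction proves the claim. Increasing $R$ by a constant covers endpoints in the interior of edges. The two quoted results now apply. ∎

A *local retraction* at $X\in\mathcal M_n$ is a $C^1$ map from an ambient neighborhood of $X$ into $\mathcal M_n$ that fixes the feasible points. On the orthogonal group the polar factor is an example, and its derivative at feasible points has spectral operator norm at most one.

**Theorem 4.4 (well-conditioned retractions force Newton–Schulz).** *For the constraint (4.1), the following are equivalent.*

1. *There is $K$ such that every feasible $X$ of every size has a local retraction $r$ with $\|\mathrm Dr(X)[H]\|_2\le K\|H\|_2$ for all $H$.*
2. *The constraint admits an NS map.*
3. *The group $G$ is virtually free.*

*Proof.* Under (1) take $P=\mathrm Dr(X)$, and under (2) take $P=\mathrm D\Phi(X)$. In the second case the norm of $P$ is bounded independently of $n$, because $\|X\|_2=1$. Both maps fix the feasible curve $e^{-t\Omega}Xe^{t\Omega}$ for small $t$. For $g\in\mathcal I$, both $g\circ r$ and $g\circ\Phi$ have zero derivative at $X$. Thus (4.3) holds, and Propositions 4.2 and 4.3 give (3).

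Conversely, (3) implies (2) by Proposition 4.1. A finitely generated virtually free group is finitely presented. So $\mathcal I$ has a finite list of generators, and this list defines the same sets $\mathcal M_n$. Apply Lemma 2.3 to it with $\Psi=\Phi\circ\Phi$. The resulting map $\sigma$ satisfies (1). ∎

**Remark 4.5.** The obstruction uses only (4.3). When the $\mathcal M_n$ are smooth, it therefore also applies to tangent projectors for any choice of ambient metrics. The spectral norm is essential, since the orthogonal tangent projector always has Frobenius operator norm at most one.

## 5. A globally convergent second-order landing method

We return to (1.1) in a fixed size and write $\mathcal M$ for its nonempty feasible set. Some of the matrices may now be *data*, such as $B$ in $X^\top BX=I$. Data are held fixed, and $\mathcal M$, derivatives, and steps refer to the remaining matrices.

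**Assumption 5.1.**

- (i) $\Psi$ is an NS map of order 2 for the ideal generated by the $c_j,c_j^\top$, and it leaves the data unchanged.
- (ii) $\|X\|_2\le\rho$ on $\mathcal M$, data included.
- (iii) Within Frobenius distance 1 of $\mathcal M$, the function $f$ is $C^2$, its gradient and Hessian have norm at most $L$, and its Hessian is $L$-Lipschitz.

If there are no data and $c$ generates $\mathcal I$, Theorem 3.2 says that a map as in (i) exists exactly when $\mathcal A$ is quasi-free. Lemma 2.3 remains valid with data, since $\Psi$ preserves them.

In this section $\|\cdot\|$ is the Frobenius norm or the operator norm it induces, and $d(X)=\|c(X)\|$. The constants $C,C_0,C_1$ depend only on $c,\Psi,\rho$.

### 5.1. The tangent component and the algorithm

Let $C_0\ge1$ be a Lipschitz constant of $c$ on $\{\|X\|_2\le\rho+2\}$. Define the *safe region*

$$
\mathcal S=\{X\mid\|X\|_2\le\rho+1,\ d(X)\le\delta\}.
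$$

By Lemma 2.3, we can fix $\delta<\min(1,\delta_0)$, depending only on $c,\Psi,\rho$, so that every $X\in\mathcal S$ satisfies

$$
d(\Psi(X))\le\tfrac14d(X),\qquad\|X-Z\|,\ \|\Psi(X)-Z\|\le\tfrac14,\qquad\|\mathrm D\sigma(X)-\mathrm D\sigma(Z)\|\le\tfrac12,\tag{5.1}
$$

where $Z=\sigma(X)$. Put $t_{\max}=\delta/(2C_0)$ and $\beta=1/(200C_0^3)$. For $X\in\mathcal S$, the closed ball of radius $t_{\max}$ around $\Psi(X)$ lies in $\mathcal S$.

The iteration has the landing form

$$
X_{k+1}=X_k+N(X_k)+T_k,\qquad N=\Psi-\mathrm{id}.
$$

As observed in [27], the component $T_k$ must account for the change in the gradient caused by $N$. We do this by building the model at $Y_k=\Psi(X_k)$. As in [26], we compose the objective with the feasibility map and set $F=f\circ\Psi$. The model is

$$
m_k(T)=\langle\nabla F(Y_k),T\rangle+\tfrac12\langle\nabla^2F(Y_k)[T],T\rangle+\tfrac\lambda6\|T\|^3 .
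$$

No tangency constraint is imposed on $T$, because $F$ agrees with $f\circ\sigma$ up to $O(d^3)$. A product with $\nabla^2F$ costs one product with $\nabla^2f$ and a fixed number of matrix products.

With $t=\|T\|$, we ask only that

$$
m_k(T)\le-\frac{\lambda t^3}{24},\qquad\|\nabla m_k(T)\|\le\frac{\lambda t^2}{16},\qquad\nabla^2F(Y_k)+\lambda t\,\mathrm{Id}\succeq0.\tag{5.2}
$$

A global minimizer of $m_k$ satisfies (5.2), since it has $m_k(T)\le-\lambda t^3/12$, $\nabla m_k(T)=0$, and $\nabla^2F(Y_k)+\frac12\lambda t\,\mathrm{Id}\succeq0$ [21]. The merit function is $E_\lambda=F+\beta\lambda d^3$.

> **Algorithm 1 (global second-order landing).** Given $X_0\in\mathcal S$ and $\lambda=\lambda_0>0$, repeat for $k=0,1,\dots$
>
> 1. Compute $Y_k=X_k+N(X_k)$.
> 2. Compute $T$ satisfying (5.2).
> 3. If $\|T\|\le t_{\max}$ and
> $$E_\lambda(Y_k+T)\le E_\lambda(X_k)-\tfrac12\beta\lambda\big(d(X_k)^3+\|T\|^3\big),$$
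> set $T_k=T$ and $X_{k+1}=Y_k+T_k$. Otherwise double $\lambda$ and return to step 2.

The algorithm does not need to know $L$, and it never evaluates $\sigma$.

### 5.2. Global complexity

By the chain rule, $\nabla F$ and $\nabla^2F$ are bounded on $\mathcal S$, and $\nabla^2F$ is Lipschitz there, all with a constant $L_F\le CL$. We first transfer stationarity from $F$ to the constrained problem.

**Lemma 5.2.** *Let $X\in\mathcal S$, $Z=\sigma(X)$, and $\xi=\operatorname{grad}f(Z)$. Then*

$$
\|\xi\|\le2\|\nabla F(X)\|+CL\,d(X)^2,\qquad
\operatorname{Hess}f(Z)\succeq\big(\lambda_{\min}(\nabla^2F(X))-CL\,d(X)-C\|\xi\|\big)\mathrm{Id}.
$$

*At a second-order critical point $Z$ of (1.1), we have $\nabla F(Z)=0$ and $\nabla^2F(Z)\succeq0$.*

*Proof.* The range of $\mathrm D\sigma(X)$ is tangent to $\mathcal M$ at $Z$, and $\mathrm D\sigma(Z)[\xi]=\xi$. By (2.1) and (5.1),

$$
\begin{aligned}
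\langle\nabla F(X),\xi\rangle&=\langle\nabla f(\Psi(X)),\mathrm D\Psi(X)[\xi]\rangle\\
&\ge\langle\xi,\mathrm D\sigma(X)[\xi]\rangle-CLd(X)^2\|\xi\|\ \ge\ \tfrac12\|\xi\|^2-CLd(X)^2\|\xi\|.
\end{aligned}
$$

This proves the first bound.

Let $P=\mathrm D\Psi(Z)$. For any $V$, the feasible curve $t\mapsto\sigma(Z+tV)$ agrees with $\Psi(Z+tV)$ up to $O(t^3)$. Differentiating $f$ twice along it gives

$$
\langle\nabla^2F(Z)[V],V\rangle=\langle\operatorname{Hess}f(Z)[PV],PV\rangle+\langle\xi,\mathrm D^2\Psi(Z)[V,V]\rangle .
$$

The second bound follows by taking $V$ tangent and using $\|X-Z\|\le Cd(X)$. The last assertion follows from the same identity and from $\nabla F(Z)=P^*\xi$. ∎

**Theorem 5.3 (global complexity).** *Suppose that Assumption 5.1 holds. There are constants $C,C_1$, depending only on $c,\Psi,\rho$, with the following property. Put*

$$
\bar\lambda=\max\{\lambda_0,2C_1L\},\qquad\Delta=f(\sigma(X_0))-\min_{\mathcal M}f,\qquad Z_k=\sigma(X_k).
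$$

*All iterates of Algorithm 1 lie in $\mathcal S$, and at most $\log_2(\bar\lambda/\lambda_0)$ trials are rejected in total. For every $\varepsilon>0$, all but at most*

$$
C\,\frac{(\Delta+\bar\lambda)\,\bar\lambda^{3/2}}{\lambda_0}\,\varepsilon^{-3/2}
$$

*indices $k\ge1$ satisfy*

$$
\|\operatorname{grad}f(Z_k)\|\le\varepsilon,\qquad\operatorname{Hess}f(Z_k)\succeq-\sqrt{\bar\lambda\varepsilon}\ \mathrm{Id},\qquad\|Y_k-Z_k\|\le(\varepsilon/\bar\lambda)^{3/2}.
$$

*In particular, every accumulation point of $(Y_k)$ is feasible and second-order critical.*

*Proof.* Accepted points lie in $\mathcal S$ by the choice of $t_{\max}$. We show that a trial is accepted whenever $\lambda\ge C_1L$, with $C_1\ge1$ large enough that in particular $C_1L\ge L_F$.

Write $d_k=d(X_k)$ and $t=\|T\|$. The second condition in (5.2) gives $\frac7{16}\lambda t^2\le L_F(1+t)$, so $t\le t_{\max}$ for large $C_1$. Since $\lambda\ge L_F$,

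$$
F(Y_k+T)\le F(Y_k)+m_k(T)\le F(Y_k)-\lambda t^3/24 .
$$

By (2.1), $F(Y_k)-F(X_k)=f(\Psi(Y_k))-f(Y_k)\le CLd_k^3$. Also,

$$
d(Y_k+T)^3\le(d_k/4+C_0t)^3\le d_k^3/16+4C_0^3t^3 .
$$

Combining these estimates,

$$
E_\lambda(Y_k+T)-E_\lambda(X_k)\le-\big(\tfrac1{24}-\tfrac1{50}\big)\lambda t^3-\big(\tfrac{15}{16}\beta\lambda-CL\big)d_k^3 .
$$

For large $C_1$ the trial is accepted. Thus $\lambda\le\bar\lambda$ throughout, which bounds the number of rejections.

The doublings raise the merit function by at most $\beta\delta^3\bar\lambda$ in total, and $|F-f\circ\sigma|\le L$ on $\mathcal S$. Put $a_k=\|T_k\|+d_{k+1}$. Summing the acceptance inequalities gives

$$
\sum_ka_k^3\le C(\Delta+\bar\lambda)/\lambda_0.\tag{5.3}
$$

By (5.2) and Taylor's theorem, $\|\nabla F(X_{k+1})\|\le C\bar\lambda\|T_k\|^2$ and $\nabla^2F(X_{k+1})\succeq-C\bar\lambda\|T_k\|\,\mathrm{Id}$. Since $a_k\le2$, Lemma 5.2 and (2.1) yield

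$$
\|\operatorname{grad}f(Z_{k+1})\|\le C\bar\lambda a_k^2,\qquad\operatorname{Hess}f(Z_{k+1})\succeq-C\bar\lambda a_k\,\mathrm{Id},\qquad\|Y_{k+1}-Z_{k+1}\|\le Ca_k^3.\tag{5.4}
$$

The three conclusions hold at index $k+1$ unless $a_k>C^{-1}\sqrt{\varepsilon/\bar\lambda}$. The number of such $k$ is bounded by (5.3). ∎

### 5.3. Local quadratic convergence

Let $\Sigma$ be the set of second-order critical points of (1.1).

**Theorem 5.4 (quadratic convergence).** *Suppose that Assumption 5.1 holds. Let $X_\star$ be an accumulation point of $(Y_k)$, and suppose that for some $\mu>0$,*

$$
\operatorname{dist}(Z,\Sigma)\le\mu\|\operatorname{grad}f(Z)\|\qquad\text{for all }Z\in\mathcal M\text{ near }X_\star.\tag{5.5}
$$

*Then $Y_k\to X_\star$ Q-quadratically.*

*Proof.* Constants $C'$ may now also depend on $L,\lambda_0,\mu$. By Theorem 5.3, $X_\star\in\Sigma$. Let $Y_k$ be close to $X_\star$, and let $Y_k+V$ be a nearest point of $\Sigma$. Put $e_k=\|V\|$, $t=\|T_k\|$, and $H=\nabla^2F(Y_k)$. The last part of Lemma 5.2 gives

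$$
\|\nabla F(Y_k)+H[V]\|\le\tfrac12L_Fe_k^2,\qquad H\succeq-L_Fe_k\,\mathrm{Id}.
$$

Following [28], we show that $t\le C'e_k$. This is clear if $\lambda t\le4L_Fe_k$. Otherwise $H+\frac12\lambda t\,\mathrm{Id}\succeq\frac14\lambda t\,\mathrm{Id}$, and

$$
\big(H+\tfrac12\lambda t\,\mathrm{Id}\big)[T_k-V]=\nabla m_k(T_k)-\big(\nabla F(Y_k)+H[V]\big)-\tfrac12\lambda tV .
$$

It follows that $\|T_k-V\|\le t/4+e_k/2+2e_k$, and hence $t\le5e_k$.

Since $d_{k+1}\le C_0(e_k+t)$, we have $a_k\le C'e_k$. By (2.1), (5.4), and (5.5),

$$
\|Y_{k+1}-Y_k\|\le C'e_k,\qquad e_{k+1}\le C'e_k^2
$$

whenever $Y_k$ lies in a fixed small ball around $X_\star$. Shrink the ball so that $e_{k+1}\le e_k/2$ there. Once $Y_k$ is close enough to $X_\star$, the remaining displacement is at most $2C'e_k$, so the iterates stay in the ball and converge. Their limit is the accumulation point $X_\star$. Finally,

$$
\|Y_{k+1}-X_\star\|\le2C'e_{k+1}\le2C'^2\|Y_k-X_\star\|^2 .\qquad∎
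$$

## 6. Examples

### 6.1. Stiefel and generalized Stiefel manifolds

Let $B$ be a symmetric positive definite data matrix, entered in the polynomials as $(B+B^\top)/2$. Put

$$
E=X^\top BX-I,\qquad\Psi(X)=X\big(I-\tfrac12E+\tfrac38E^2\big).
$$

The residual at $\Psi(X)$ is $\frac58E^3-\frac{15}{64}E^4+\frac9{64}E^5$. Thus Assumption 5.1(i)–(ii) holds with $\rho=\max\{\|B\|_2,\|B^{-1}\|_2^{1/2}\}$. Any full-rank starting matrix, scaled so that $X^\top BX\preceq I$, enters the safe region under iteration of $\Psi$.

Theorems 5.3 and 5.4 therefore give a global second-order landing method on the Stiefel and generalized Stiefel manifolds, the two extensions raised in [27] and recalled in Section 1.1. The matrix $B$ is never inverted or factored.

Consider principal component analysis, or the generalized eigenvalue problem, with $p\ge2$ columns. The objective is invariant under $X\mapsto XQ$ for $Q\in\mathrm O(p)$, so no minimizer is isolated. If the $p$-th and $(p+1)$-st eigenvalues differ, the Hessian is positive definite transversally to the minimizing orbit, and (5.5) holds there.

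### 6.2. Orthogonal matrices with relations

All groups in the table are residually finite, so $G=\Gamma$ and Theorem 4.4 decides each case.

| Relations among orthogonal matrices | Group | NS map |
|---|---|---|
| none | free | yes |
| commuting involutions (Grassmann and flag manifolds) | $(\mathbb Z/2)^m$ | yes |
| multiplication table of a finite group | finite | yes |
| $Y^2=I,\ XY=YX$ (a map with an invariant subspace) | $\mathbb Z\times\mathbb Z/2$ | yes |
| $X^4=I,\ X^2=Y^3$ | $\mathrm{SL}_2(\mathbb Z)$ | yes |
| $XY=YX$ | $\mathbb Z^2$ | no |
| $XYX=YXY$ | braid group $B_3$ | no |
| cycle consistency on the faces of a triangulated torus | $\mathbb Z^2*{}$free | no |
| a presentation of $\mathrm{SL}_3(\mathbb Z)$ | $\mathrm{SL}_3(\mathbb Z)$ | no |

The last four groups contain $\mathbb Z^2$, which no virtually free group does.

The last row shows that the obstruction is not caused by singularities. The group $\mathrm{SL}_3(\mathbb Z)$ has property (T), so its first cohomology vanishes in every orthogonal representation. By Weil's rigidity theorem [25], each $\mathcal M_n$ is then a finite union of $\mathrm O(n)$-orbits and hence smooth. Retractions exist in each size, but their condition numbers cannot stay bounded.

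**Corollary 6.1.** *No algorithm decides, from a list $c$ with integer coefficients, whether the constraint admits an NS map.*

*Proof.* It is undecidable whether a finitely presented group $\Gamma_0$ has a nontrivial finite quotient [6]. Take $\Gamma=(\Gamma_0*\Gamma_0)\times\mathbb Z$ in (4.1). If $\Gamma_0$ has no such quotient, then $G=\mathbb Z$.

If it has one, $Q$, then $G$ maps onto the residually finite group $(Q*Q)\times\mathbb Z$. Choose an element of $\Gamma_0*\Gamma_0$ whose image in $Q*Q$ has infinite order. Together with the central generator, it generates $\mathbb Z^2$ in $G$. By Theorem 4.4, an NS map exists in the first case and not in the second. ∎

## 7. Conclusions and perspectives

A fixed number of matrix products can square the infeasibility in every size exactly when the coordinate algebra is quasi-free. Other arithmetic of bounded degree does not enlarge this class. For orthogonal matrices with product relations, arbitrary well-conditioned retractions do not enlarge it either. Under Assumption 5.1, an NS map yields a second-order landing method with the global rate of cubic regularization and local quadratic convergence.

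Three questions remain. Theorem 4.4 uses the group structure, and we do not know which other constraints satisfy the same equivalence. Theorem 3.2 concerns steps that depend only on the current point, and auxiliary variables may allow more. Finally, our complexity bound counts outer iterations. We have not analyzed the cost of the inner solver or tested the method numerically.
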